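# Hedging Microstructure Noise: Optimal Rates for Realized Portfolio Variance in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to hedge common microstructure noise, and we determine the cost of learning the hedge. The target is the integrated variance of a diversified portfolio of $p$ assets, all observed at the same $n$ times. Prices are continuous martingales, the noise is a martingale difference with bounded kurtosis, and the conditional covariances of each stay within constant multiples of a fixed matrix. Our estimator has mean squared error $O(\Gamma n^{-1/2}+n^{-2/3})$ in every dimension, where $\Gamma$ measures how well diversified portfolios can track the target while avoiding the noise. It needs no factor structure or sparsity. For equal weights and $p\ge4\lceil n^{1/3}\rceil$ the bound is minimax, so an unknown perfect hedge improves the classical rate $n^{-1/4}$ to exactly $n^{-1/3}$. With a known, fixed number of pervasive price and noise factors whose loading spaces are separated, the optimal rate is $(np)^{-1/4}+n^{-1/2}$.

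**Keywords:** Integrated variance; common microstructure noise; high-dimensional estimation; minimax rates; online learning.

**JEL Classification:** C13, C14, C58.

## 1 Introduction

We study the measurement of portfolio risk when microstructure noise is shared across assets. Bollerslev, Meddahi, and Nyawa (2019, henceforth BMN) show that noise survives in the average return on several hundred stocks. They give the noise a factor structure of its own and remove it by averaging over time. But a noise factor, like any other factor, can be offset by trading. A portfolio with the price exposures of the index and none of its noise exposures would reveal the index almost perfectly. How much accuracy does such a hedge provide, if it must be found from the same day's noisy prices?

To fix ideas, let the $p$ efficient log-prices and their observations be

$$X^*_t=X_0^*+\int_0^t\sigma_s\,dB_s,\qquad Y_i=X^*_{i/n}+u_i,\quad i=0,\dots,n. \tag{1}$$

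For given portfolio weights $w$, we wish to estimate

$$V=w'\,ICV\,w,\qquad ICV=\int_0^1\sigma_s\sigma_s'\,ds. \tag{2}$$

For a single noisy series, the best rate is $n^{-1/4}$ (Gloter and Jacod, 2001; Reiß, 2011). The multivariate kernel of Barndorff-Nielsen, Hansen, Lunde, and Shephard (2011) and the pre-averaging estimator of Christensen, Kinnebrock, and Podolskij (2010) inherit this limit. At a given bandwidth, their estimates of $V$ depend only on the series $w'Y_i$.

Two strands of work use the cross-section. The first imposes structure in large dimensions, through sparsity (Tao, Wang, and Zhou, 2013) or factors (BMN; Dai, Lu, and Xiu, 2019). Li, Chen, and Linton (2026) estimate both sets of factors in a dual factor model. To our knowledge, this literature gives no rate faster than $n^{-1/4}$ for $V$ under common noise. Faster rates are known when observed trading variables explain the noise (Li, Xie, and Zheng, 2016), but we use prices alone.

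The second strand, which is closest to ours, concerns efficiency for fixed $p$. Bibinger, Hautsch, Malec, and Reiß (2014) and Holtz (2018) derive the efficiency bound and show that correlated assets lower its constant. The former also note that this constant falls like $p^{-1/2}$ for perfectly correlated prices with independent noises. With $p$ fixed, the optimal weights can be estimated at no first-order cost. We show that this fails in large dimensions, and by how much.

Our results, which hold under the assumptions of Section 2.1, are as follows.

- One estimator has mean squared error at most $C(\Gamma n^{-1/2}+n^{-2/3})$ for all $p$ (Theorem 3.1). When the best hedges are diversified, the first term has the order of the fixed-dimensional efficiency bound.
- For equal weights and $p\ge4\lceil n^{1/3}\rceil$, neither term can be improved (Theorem 3.2). A perfect hedge gives the rate $n^{-1/2}$ if it is known, and $n^{-1/3}$ if it is not.
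- In the BMN model with pervasive factors and separated loading spaces, the barrier at $n^{-1/3}$ disappears. The optimal rate is then $(np)^{-1/4}+n^{-1/2}$ (Theorem 4.1).

The estimator combines flat-top kernels (Barndorff-Nielsen, Hansen, Lunde, and Shephard, 2008) with the telescoping control variates of multilevel Monte Carlo (Giles, 2008). Cai and Guo (2020) use a related correction in semi-supervised regression. Our analysis of the learning step adapts the loss bounds of Cesa-Bianchi, Long, and Warmuth (1996).

Section 2 presents the model and the estimator. Section 3 gives upper and lower bounds, Section 4 treats the dual factor model, and Section 5 concludes. The proofs are in the Appendix.

## 2 Theoretical setup

### 2.1 The benchmark model

In (1), $B$ is a Brownian motion and $\sigma$ is predictable for a common filtration. Write $\mathcal F_i$ for the information at time $i/n$, and $\mathcal F_{i-}$ for the information strictly before it. Each $u_i$ is $\mathcal F_i$-measurable. For a positive semi-definite matrix $A$, put $\|a\|_A^2=a'Aa$.

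**Assumption 1.** There are a constant $\Lambda\ge1$ and deterministic positive semi-definite matrices $S$ and $\Omega$, each of trace at most $\Lambda p$, such that for all $t$, $i\ge1$ and $a\in\mathbb R^p$:

- $\Lambda^{-1}S\preceq\sigma_t\sigma_t'\preceq S$;
- $E[u_i\mid\mathcal F_{i-}]=0$ and $\Lambda^{-1}\Omega\preceq E[u_iu_i'\mid\mathcal F_{i-}]\preceq\Omega$;
- $E[(a'u_i)^4\mid\mathcal F_{i-}]\le\Lambda\|a\|_\Omega^4$.

The matrices $S$ and $\Omega$ are unknown and may be singular. The volatility needs no smoothness, and it may depend on past prices and past noise.

Fix $R>0$, and call a portfolio *diversified* if it lies in $\mathcal B=\{v:\|v\|^2\le R^2/p\}$. Weights need not sum to one. We assume throughout that $w\in\mathcal B$. The letter $C$ denotes positive constants that depend only on $\Lambda$ and $R$.

A hedge $v$ has tracking variance of order $\|w-v\|_S^2$ and noise variance of order $\|v\|_\Omega^2$. We summarize the trade-off between them by

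$$\kappa(t)=\min_{v\in\mathcal B}\big\{\|w-v\|_S^2+t\|v\|_\Omega^2\big\},\qquad \Gamma=\frac1\pi\int_0^\infty\kappa(t)\,t^{-3/2}\,dt. \tag{3}$$

The function $\kappa$ is a constrained version of the squared $K$-functional of interpolation theory. It is nondecreasing, and $\kappa(4t)\le4\kappa(t)$.

Restricting $v$ to multiples $\lambda w$, $0\le\lambda\le1$, gives $\Gamma\le\|w\|_S\|w\|_\Omega\le C$. Moreover, every $v\in\mathcal B$ satisfies

$$\Gamma\le\frac4\pi\big(\|w-v\|_S\|w\|_\Omega+\|v\|_\Omega\|w\|_S\big). \tag{4}$$

To see this, compare with the hedges $w$, $v$ and $0$ to get
$$\kappa(t)\le\min(t\|w\|_\Omega^2,\|w-v\|_S^2)+\min(t\|v\|_\Omega^2,\|w\|_S^2),$$
and integrate. In particular $\Gamma=0$ if there is a *perfect hedge*, meaning a $v\in\mathcal B$ with $\|w-v\|_S=\|v\|_\Omega=0$.

Suppose $S$ is invertible and the constraint in (3) never binds. Diagonalizing $S$ and $\Omega$ simultaneously then gives

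$$\Gamma=w'(S\#\Omega)w,\qquad S\#\Omega=S^{1/2}(S^{-1/2}\Omega S^{-1/2})^{1/2}S^{1/2}, \tag{5}$$

where $S\#\Omega$ is the matrix geometric mean.

### 2.2 Estimation methodology

Dividing prices by $\sqrt p$ and multiplying weights by $\sqrt p$ leaves portfolio returns unchanged. We describe the estimator in these *normalized units*. The traces are then at most $\Lambda$, and $\mathcal B$ is the ball of radius $R$.

Let $n\ge8$, and let $M$ be the power of two with $M^3\le n<8M^3$. Put

$$H=M^2,\quad N=\lfloor n/H\rfloor,\quad L=\log_2M,\quad h_l=2^{-l}H,\quad t_l=n/h_l^2\quad(0\le l\le L).$$

Thus there are $N\ge M$ blocks of length $H$, with $t_0\le8/M$ and $M\le t_L\le8M$. The bandwidths $h_l$ run from about $n^{2/3}$ down to about $n^{1/3}$.

#### 2.2.1 Estimation of the noise covariance

With $r_i=Y_i-Y_{i-1}$, we use the first block to form

$$\hat\Omega=\frac2H\sum_{s=1}^{H/2}r_{2s}r_{2s}'.$$

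It needs to match $\Omega$ only up to constant factors.

#### 2.2.2 Estimation of the hedges

For even $h$, define the pre-averaged return

$$y(m,h)=\frac{\sqrt n}{h^{3/2}}\sum_{s=1}^{h/2}(Y_{m+h/2+s}-Y_{m+s}),$$

and set $y_k=y((k-1)H,H)$. For each $l=1,\dots,L$, start from $\theta_1^l=0$. For $k=2,\dots,N$, update

$$\theta^l_k=\Pi_{\mathcal B}\left(\theta^l_{k-1}-\frac{y_ky_k'(\theta^l_{k-1}-w)+t_l\hat\Omega\theta^l_{k-1}}{2\,(1+t_l\|\hat\Omega\|_F+\|y_k\|^2)}\right), \tag{6}$$

where $\Pi_{\mathcal B}$ is the Euclidean projection. The hedge is $v_k^l=\theta_k^l$ if $t_l\|\theta_k^l\|^2_{\hat\Omega}\le1$, and $v_k^l=0$ otherwise. It is $\mathcal F_{kH}$-measurable.

**Lemma 2.1.** *Let $\ell_l(v)=\|w-v\|_S^2+t_l\|v\|_\Omega^2$. Under Assumption 1, there is an $\mathcal F_H$-measurable $Z\ge1$ with $EZ^2\le C$ such that, for $1\le l\le L$ and all $k$,*

$$t_l\|v_k^l\|_\Omega^2\le CZ,\qquad \frac1N\sum_{k=1}^{N-1}E[\ell_l(v_k^l)\mid\mathcal F_H]\le CZ\Big(\kappa(t_l)+\frac{1+t_l}M\Big).$$

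**Proof:** See Appendix A.2.

#### 2.2.3 Putting the pieces together

Fix an even $C^2$ function $\psi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For weights $\omega_i\in[0,1]$ and an integer $h\ge1$, define

$$RK_\omega^h=\sum_{i,j}\frac{\omega_i+\omega_j}2\,\psi\Big(\frac{i-j}h\Big)r_ir_j',\qquad I_\omega=\sum_i\omega_i\int_{(i-1)/n}^{i/n}\sigma_s\sigma_s'\,ds.$$

Let $RK_{k,l}$ be this matrix with bandwidth $h_l$ and tent weights $\omega_i^k=(1-|i/H-k-3|)_+$. Our estimator is

$$\hat V=\sum_{k=1}^{N-6}\Big\{w'RK_{k,0}\,w+\sum_{l=1}^L(v_k^l)'(RK_{k,l}-RK_{k,l-1})\,v_k^l\Big\}, \tag{7}$$

where an empty sum is zero.

The first term is a heavily smoothed kernel estimate for $w$. Each later term has conditional mean zero whatever the hedge, so a poor hedge affects only the variance. A good hedge replaces coarse information about $w$ by finer information about a cleaner portfolio. The estimator uses $R$, but not $S$, $\Omega$, $\Lambda$ or $\Gamma$.

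## 3 Comparing different estimators

### 3.1 Convergence rates

Write $|a|_t^2=\|a\|_S^2+t\|a\|_\Omega^2$. The next lemma shows that kernel errors at different bandwidths add as if they were uncorrelated, up to a constant.

**Lemma 3.1.** *Let Assumption 1 hold, and let $0\le m<m'\le n$. Take any positive integers $h_l=2^{-l}h_0$, $0\le l\le L$, and put $t_l=n/h_l^2$. Suppose that $\omega$ vanishes outside $[m+2h_0+1,\,m'-2h_0]$ and that $|\omega_{i+1}-\omega_i|\le1/h_0$. For bounded $\mathcal F_m$-measurable vectors $a_l,\tilde a_l$, put*
$$\xi=\sum_la_l'(RK_\omega^{h_l}-I_\omega)\tilde a_l.$$
*Then $\xi$ is $\mathcal F_{m'}$-measurable, $E[\xi\mid\mathcal F_m]=0$, and*

$$E[\xi^2\mid\mathcal F_m]\le C\,\frac{m'-m}{n^2}\sum_lh_l\,|a_l|_{t_l}^2\,|\tilde a_l|_{t_l}^2 .$$

**Proof:** See Appendix A.3.

Together, the two lemmas give our main bound.

**Theorem 3.1.** *Under Assumption 1, for all $n\ge8$, $p\ge1$ and $w\in\mathcal B$,*

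$$E(\hat V-V)^2\le C\big(\Gamma n^{-1/2}+n^{-2/3}\big).$$

**Proof:** See Appendix A.4.

Thus $\hat V$ always attains the rate $n^{-1/4}$, and it is faster whenever $\Gamma\to0$. By (4), it attains $n^{-1/3}$ as soon as some diversified portfolio has tracking and noise variances of order $n^{-1/3}$. The dimension does not enter, even through a logarithm.

### 3.2 Lower bounds

By the *Gaussian model* $(S,\Omega)$ we mean (1) with $X_0^*=0$, $\sigma_t\sigma_t'=S$, and i.i.d. $N(0,\Omega)$ noise independent of $B$.

For fixed $p$, a linear change of variables turns the efficiency bound of Bibinger, Hautsch, Malec, and Reiß (2014) into the variance $8(w'Sw)\,w'(S\#\Omega)w\,n^{-1/2}$. The following is a finite-sample version, valid in any dimension.

**Proposition 3.1.** *Let $S$ be positive definite, put $G=w'(S\#\Omega)w$, and suppose $w'\Omega w\le\sqrt n\,G$. For every estimator $\tilde V$, there is a Gaussian model $(\tilde S,\Omega)$ with $\frac12S\preceq\tilde S\preceq\frac32S$ in which*

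$$E(\tilde V-V)^2\ge\frac{(w'Sw)\,G}{64\sqrt n}.$$

**Proof:** See Appendix A.5.

In view of (5), this accounts for the first term in Theorem 3.1. The second term has no counterpart for fixed $p$, yet it too is unavoidable. Let $\mathcal P(\gamma)$ be the set of models that satisfy Assumption 1 with $\Gamma\le\gamma$.

**Theorem 3.2.** *Let $\Lambda\ge3$, $R\ge4$ and $w=(1/p,\dots,1/p)'$. There is an absolute $n_0$ such that, for $n\ge n_0$, $p\ge4\lceil n^{1/3}\rceil$ and $0\le\gamma\le1$,*

$$C^{-1}\big(\gamma n^{-1/2}+n^{-2/3}\big)\le\inf_{\tilde V}\sup_{\mathcal P(\gamma)}E(\tilde V-V)^2\le C\big(\gamma n^{-1/2}+n^{-2/3}\big).$$

*The lower bound $n^{-2/3}$ already holds over Gaussian models with a perfect hedge and a single noise factor with known loadings.*

**Proof:** See Appendix A.6.

If a perfect hedge $v$ were known, the realized variance of $v'Y_i$ would converge at rate $n^{-1/2}$. The gap between $n^{-1/2}$ and $n^{-1/3}$ is therefore the cost of learning it.

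The exponent has a simple interpretation. With $m$ coarse returns, a hedge can be learned to tracking variance $1/m$. Each of these returns carries noise of relative variance $m^2/n$. Measuring the gap between the target and the hedge then has variance $(1/m+m^2/n)/m$, which is smallest at $m\asymp n^{1/3}$.

**Remark.** The hard models have one market factor and about $n^{1/3}$ industry factors. Adding independent idiosyncratic prices and noises of unit variance shifts $V$ by $1/p$. It cannot make estimation easier, since the statistician could add them. The $n^{-1/3}$ barrier therefore also applies to the BMN model if its number of price factors may grow.

## 4 Application to the dual factor model

BMN specify $dX_t^*=b\,dF_t+dE_t$ and $u_i=cg_i+\eta_i$, with $K$ price factors and $K'$ noise factors. We express this structure as follows, in the original units.

**Assumption 2.** Assumption 1 holds with $S=bb'+D$ and $\Omega=cc'+D_\eta$, where $b$ is $p\times K$, $c$ is $p\times K'$, and:

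- $0\preceq D\preceq\Lambda I$ and $0\preceq D_\eta\preceq\Lambda I$;
- $(b,c)'(b,c)\succeq(p/\Lambda)I_{K+K'}$, and $K+K'$ is known.

The second condition says that all factors are pervasive and that the two loading spaces are separated. Together with the trace bounds, it forces $K+K'\le2\Lambda^2$. Separation is not assumed by BMN, and part (c) below shows that it cannot simply be dropped.

**Theorem 4.1.** *Put $\rho=(np)^{-1/4}+n^{-1/2}$.*

*(a) For each $\alpha\in(0,1)$, there are an estimator $\tilde V$ and a constant $C_\alpha$, which may both depend on $\alpha$, $\Lambda$ and $R$, such that under Assumption 2*
$$P(|\tilde V-V|>C_\alpha\rho)\le\alpha\qquad\text{for all }n\ge8,\ p\ge1.$$

*(b) Let the Gaussian model $(bb'+I,\,cc'+I)$ satisfy Assumption 1, with $\|b'w\|^2\ge1/\Lambda$ and $K\le2\Lambda^2$. Consider the Gaussian models $(\lambda bb'+I,\,cc'+I)$ with $\frac12\le\lambda\le1$. Every estimator errs by at least $\rho/C$, with probability at least $1/4$, in one of them. This holds even if $b$ and $c$ are known.*

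*(c) If in addition $cc'\succeq bb'$, then (b) holds with $n^{-1/4}$ in place of $\rho$.*

**Proof:** See Appendix A.7.

The estimator in (a) has the form (7) with a single hedge. That hedge is fitted by least squares within the span of $K+K'$ principal components.

Under Assumption 2, the rate therefore improves on $n^{-1/4}$ whenever $p\to\infty$. Once $p\ge n$ it equals the noise-free rate $n^{-1/2}$, although the noise in the portfolio itself need not vanish. If prices and noise load on the assets in the same way, no number of assets helps.

## 5 Conclusion

Common noise cannot be diversified away, but it can often be hedged. With a diversified hedge and no further structure, the variance of a large equally weighted portfolio can be estimated at rate $n^{-1/3}$, and no faster. With finitely many pervasive factors and separated loadings, the rate is $(np)^{-1/4}+n^{-1/2}$.

These results concern rates. We have not optimized constants, derived a limit distribution, or run simulations. Drift, jumps, asynchronous trading and serially correlated noise are outside our assumptions.

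## Appendix

Upper bounds are proved in normalized units, and lower bounds in the original units. In normalized units, $\|v\|_S$ and $\|v\|_\Omega$ are at most $C$ on $\mathcal B$.

### A.1 Moments of pre-averaged returns

Let $x_i=X^*_{i/n}-X^*_{(i-1)/n}$. The interlaced sequence $x_1,u_1,x_2,u_2,\dots$ is a martingale difference sequence for $\mathcal F_0\subset\mathcal F_{1-}\subset\mathcal F_1\subset\cdots$. Its conditional covariances are within a factor $\Lambda$ of $S/n$ and $\Omega$ respectively. By the Burkholder–Davis–Gundy inequality,
$$E[(a'x_i)^4\mid\mathcal F_{i-1}]\le C\|a\|_S^4/n^2.$$

For $y=y(m,h)$ we have

$$y=\sqrt{n/h}\,\sum_{j=1}^h(g_jx_{m+j}+e_ju_{m+j}),\qquad g_j=\frac{\min(j-1,\,h-j+1)}h,\quad|e_j|=\frac1h.$$

Here $\sum_jg_j^2\asymp h$. Put $t=n/h^2$. Orthogonality and Burkholder's inequality give

$$C^{-1}(S+t\Omega)\preceq E[yy'\mid\mathcal F_m]\preceq C(S+t\Omega),\qquad E[(a'y)^4\mid\mathcal F_m]\le C|a|_t^4. \tag{A.1}$$

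Applying the last bound to each coordinate and using Minkowski's inequality yields $E[\|y\|^4\mid\mathcal F_m]\le C(1+t)^2$.

Since $r_{m+2}=(8/n)^{1/2}y(m,2)$, the bounds (A.1) also hold for $r_{m+2}$, with $\Omega+S/n$ in place of $S+t\Omega$. In particular, $E[\|r_{m+2}\|^4\mid\mathcal F_m]\le C$.

Finally, let $z_1,\dots,z_J$ be such vectors from successive disjoint blocks, with $E\|z_k\|^4\le C$. Let $\bar A$ be the average of their conditional second moment matrices, each given the start of its block. Martingale orthogonality gives

$$E\Big\|\frac1J\sum_kz_kz_k'-\bar A\Big\|_F^2\le\frac CJ. \tag{A.2}$$

### A.2 Proof of Lemma 2.1

Let $\bar\Omega$ be the matrix $\bar A$ associated with $\hat\Omega$, and put $Z=1+M\|\hat\Omega-\bar\Omega\|_F$. By (A.2) and $H=M^2$, we have $EZ^2\le C$.

The matrix $\bar\Omega$ lies between constant multiples of $\Omega+S/n$. Hence $\|\hat\Omega\|_F\le CZ$, and for all $v\in\mathcal B$,

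$$\|v\|_\Omega^2\le C(\|v\|_{\hat\Omega}^2+Z/M),\qquad\|v\|_{\hat\Omega}^2\le C(\|v\|_\Omega^2+Z/M). \tag{A.3}$$

The first claim follows from $t_l\|v_k^l\|^2_{\hat\Omega}\le1$ and $t_l\le8M$.

For the second claim, fix $l$, drop it from the notation, and let $v^*$ attain $\kappa(t)$. Define

$$f_k(v)=(y_k'(v-w))^2+t\|v\|^2_{\hat\Omega},\qquad s=1+t\|\hat\Omega\|_F,\qquad\delta_k=\frac s{s+\|y_k\|^2}\le1.$$

The update (6) is $\theta_k=\Pi_{\mathcal B}(\theta_{k-1}-\delta_kG_k/(2s))$, where $G_k=\frac12\nabla f_k(\theta_{k-1})$. Cauchy–Schwarz and convexity give, respectively,
$$\|G_k\|^2\le(s+\|y_k\|^2)f_k(\theta_{k-1}),\qquad 2G_k'(\theta_{k-1}-v^*)\ge f_k(\theta_{k-1})-f_k(v^*).$$
Projection does not increase the distance to $v^*$. Expanding the square therefore yields

$$\delta_kf_k(\theta_{k-1})\le4s\big(\|\theta_{k-1}-v^*\|^2-\|\theta_k-v^*\|^2\big)+2f_k(v^*). \tag{A.4}$$

Let $E_k$ denote expectation given $\mathcal F_{(k-1)H}$, and write $f=f_k(\theta_{k-1})$. By (A.1) and $t_0\le4$, we have $E_kf^2\le C(E_kf)^2$ and $E_k\delta_k^{-2}\le C$. Two applications of Cauchy–Schwarz give

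$$(E_kf)^2\le E_k[\delta_kf]\,E_k[f/\delta_k]\le C\,E_k[\delta_kf]\,E_kf.$$

Put $\hat\ell(v)=\|w-v\|_S^2+t\|v\|^2_{\hat\Omega}$. The last display and (A.1) imply
$$\hat\ell(\theta_{k-1})\le CE_kf\le CE_k[\delta_kf].$$
For the comparator, (A.1), (A.3) and $t_0\le8/M$ imply
$$E_kf_k(v^*)\le C\{\kappa(t)+(1+t)Z/M\}.$$

Now sum (A.4) over $k=2,\dots,N$, and use $s\le CZ(1+t)$ and $N\ge M$. This gives

$$\frac1N\sum_{k=1}^{N-1}E[\hat\ell(\theta_k)\mid\mathcal F_H]\le CZ\Big(\kappa(t)+\frac{1+t}M\Big).$$

If $v_k\ne\theta_k$, then $\hat\ell(\theta_k)>1$ while $\hat\ell(v_k)=\|w\|_S^2\le C$. So $\hat\ell(v_k)\le C\hat\ell(\theta_k)$ in all cases. Finally, (A.3) gives $\ell(v_k)\le C\hat\ell(v_k)+CtZ/M$. ∎

### A.3 Proof of Lemma 3.1

Put $\phi_l(i,j)=\frac12(\omega_i+\omega_j)\psi((i-j)/h_l)$, and let $\partial_1,\partial_2$ denote forward differences in $i$ and $j$. Substituting $r_i=x_i+u_i-u_{i-1}$ and summing by parts gives

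$$RK_\omega^{h_l}=\sum_{i,j}\big\{\phi_l\,x_ix_j'-\partial_2\phi_l\,x_iu_j'-\partial_1\phi_l\,u_ix_j'+\partial_1\partial_2\phi_l\,u_iu_j'\big\}.$$

All four coefficients vanish outside
$$D_l=\{(i,j)\in(m,m']^2:|i-j|\le2h_l+1\},$$
a set with at most $7(m'-m)h_l$ elements. They are bounded by $C$, $C/h_l$, $C/h_l$ and $C/h_l^2$ respectively. Since $\psi=1$ on $[-1,1]$, we also have $\phi_l(i,i)=\omega_i$ and $\partial_1\partial_2\phi_l(i,i)=0$.

Hence $\xi=\xi_1+\xi_2$, where

$$\xi_1=\sum_i\omega_i\sum_la_l'\Big(x_ix_i'-\int_{(i-1)/n}^{i/n}\sigma_s\sigma_s'\,ds\Big)\tilde a_l,\qquad \xi_2=\sum_{\mu<\nu}\epsilon_\nu'A_{\nu\mu}\epsilon_\mu .$$

Here $(\epsilon_\nu)$ is the interlaced sequence $x_{m+1},u_{m+1},\dots,u_{m'}$, and the matrices $A_{\nu\mu}$ are $\mathcal F_m$-measurable. Both sums have conditional mean zero.

Put $\alpha_l=|a_l|_{t_l}|\tilde a_l|_{t_l}$. The summands of $\xi_1$ are martingale differences, so

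$$E[\xi_1^2\mid\mathcal F_m]\le C\frac{m'-m}{n^2}\Big(\sum_l\alpha_l\Big)^2\le C\frac{m'-m}{n^2}\sum_lh_l\alpha_l^2,$$

where the last step uses $\sum_l1/h_l\le2$.

Let $Q_\nu\in\{S/n,\Omega\}$ be the deterministic upper bound on the conditional covariance of $\epsilon_\nu$. Use orthogonality in $\nu$, then this bound, and then orthogonality in $\mu$. The result is

$$E[\xi_2^2\mid\mathcal F_m]\le\sum_{\mu<\nu}\|Q_\nu^{1/2}A_{\nu\mu}Q_\mu^{1/2}\|_F^2.$$

Since $1/h_l=\sqrt{t_l/n}$, the norm attached to time indices $(i,j)$ is at most $Cn^{-1}\sum_l\alpha_l1_{D_l}(i,j)$, for each of the four types of pair. Moreover,

$$\sum_{i,j}\Big(\sum_l\alpha_l1_{D_l}(i,j)\Big)^2\le7(m'-m)\sum_{l,l'}\alpha_l\alpha_{l'}\sqrt{h_lh_{l'}}\,2^{-|l-l'|/2}\le C(m'-m)\sum_lh_l\alpha_l^2.$$

This proves the lemma. ∎

### A.4 Proof of Theorem 3.1

If $N<7$, then $n$ is bounded and the claim is trivial. Otherwise, put $v_k^0=w$ and $v_k^{L+1}=0$, and define

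$$\xi_k=\sum_{l=0}^L(v_k^l-v_k^{l+1})'(RK_{k,l}-I_{\omega^k})(v_k^l+v_k^{l+1}).$$

The matrices are symmetric, so telescoping gives
$$\hat V=\sum_k\xi_k+\sum_kw'I_{\omega^k}w.$$
The tent weights sum to at most one everywhere, and to exactly one for $4H\le i\le(N-3)H$. The second sum therefore differs from $V$ by at most $8(H/n)\|w\|_S^2\le C/M$.

Lemma 3.1 applies to $\xi_k$ with $m=kH$ and $m'=(k+6)H$. In particular, $\xi_k$ and $\xi_{k'}$ are uncorrelated when $|k-k'|\ge6$. Hence $E(\sum_k\xi_k)^2\le11\sum_kE\xi_k^2$.

With the convention $\ell_{L+1}(0)=\|w\|_S^2$, we have

$$|v_k^l-v_k^{l+1}|_{t_l}^2\le2\ell_l(v_k^l)+2\ell_{l+1}(v_k^{l+1}),\qquad|v_k^l+v_k^{l+1}|_{t_l}^2\le CZ.$$

The second bound uses the first claim of Lemma 2.1. At the two ends,
$$\ell_0(w)=t_0\|w\|_\Omega^2\le C/M,\qquad \ell_{L+1}(0)\le Ct_L/M.$$
Now apply the second claim of Lemma 2.1, together with $EZ^2\le C$, $NH\le n$ and $\kappa(t_{l+1})\le4\kappa(t_l)$:

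$$\sum_kE\xi_k^2\le C\sum_{l=0}^L\frac{h_l}n\Big(\kappa(t_l)+\frac{1+t_l}M\Big).$$

The terms without $\kappa$ contribute at most $4/M^2$, because $\sum_lh_l/n\le2/M$ and $\sum_lh_lt_l/n=\sum_l1/h_l\le2/M$. For the others, monotonicity of $\kappa$ gives

$$\frac{h_l}n\kappa(t_l)=\frac{\kappa(t_l)}{\sqrt{nt_l}}\le\frac1{\sqrt n}\int_{t_l}^{4t_l}\kappa(t)\,t^{-3/2}\,dt.$$

These intervals do not overlap, so the terms sum to at most $\pi\Gamma n^{-1/2}$. Finally, $M^{-2}\le4n^{-2/3}$. ∎

### A.5 Proof of Proposition 3.1

We first record three standard facts.

1. In a Gaussian model, $Y_0$ is independent of the other observations and carries no information about $S$. The vectors $\sqrt n\,(Y_1,Y_2-Y_1,\dots,Y_n-Y_{n-1})$ have covariance $I_n\otimes S+nT\otimes\Omega$. Here $T$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Diagonalizing $T$ turns the data into independent vectors
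$$N(0,S+\tau_j\Omega),\qquad\tau_j=4n\sin^2\frac{(2j-1)\pi}{2(2n+1)}\ge\frac{4j^2}{9n},\quad j=1,\dots,n. \tag{A.5}$$
2. If $E$ is symmetric with operator norm at most $\frac12$, the Kullback–Leibler divergence of $N(0,I+E)$ from $N(0,I)$ is at most $\frac12\|E\|_F^2$.
3. If two models have divergence at most $\frac12$, Pinsker's inequality bounds their total variation distance by $\frac12$. Any estimator then errs by at least half the gap between their targets, with probability at least $\frac14$, in one of them.

We may assume $G>0$. After a linear change of variables and a rescaling of $w$, we may take $S=I$, $\Omega=\mathrm{diag}(\lambda_a^2)$ with $\lambda_a\ge0$, and $\|w\|=1$. Then $G=\sum_aw_a^2\lambda_a$.

Let $A_{aa'}=w_aw_{a'}(\lambda_a+\lambda_{a'})$ and $\varepsilon=\frac14(\sqrt nG)^{-1/2}$. Since $\|A\|\le2\|w\|_\Omega$, the hypothesis gives $\varepsilon\|A\|\le\frac12$. Compare $S=I$ with $\tilde S=I+\varepsilon A$. Their targets differ by $2\varepsilon G=\frac12(G/\sqrt n)^{1/2}$.

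By (A.5) and comparison with an integral,

$$\sum_j\frac1{(1+\tau_j\lambda_a^2)(1+\tau_j\lambda_{a'}^2)}\le\frac{3\pi\sqrt n}{4(\lambda_a+\lambda_{a'})}.$$

By fact 2, the divergence is at most
$$\frac12\varepsilon^2\cdot\frac{3\pi\sqrt n}4\cdot2G=\frac{3\pi}{64}<\frac12.$$
Fact 3 completes the proof. ∎

### A.6 Proof of Theorem 3.2

The upper bound is Theorem 3.1.

For the lower bound $\gamma n^{-1/2}$, give all assets the same price and the same $N(0,\gamma^2/4)$ noise. Apply Proposition 3.1 to this single series, with $S=1$. The models involved have $\Gamma\le\sqrt{3/2}\,\gamma/2\le\gamma$, so they lie in $\mathcal P(\gamma)$.

It remains to prove the bound $n^{-2/3}$. We compare two mixtures of models.

*Construction.* Put $d=\lceil n^{1/3}\rceil$, $p_0=\lfloor p/(4d)\rfloor$ and $\varphi=dp_0/p\in[\frac18,\frac14]$. Let $F,W_1,\dots,W_d$ be independent standard Brownian motions. For $\beta\in[0,1]$ and $\zeta\in\mathbb R^d$, form three groups of assets:

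- for each $k\le d$, $p_0$ assets with price $W_k$ and no noise;
- $dp_0$ assets with price $F$ and no noise;
- the remaining assets, all with price $\beta F+\zeta'W/d$ and one common $N(0,1)$ noise.

Put $a_\beta=(1-2\varphi)\beta+\varphi$ and $\chi_k=(1-2\varphi)\zeta_k+\varphi$. The efficient price of the equally weighted portfolio is $a_\beta F+\sum_k\chi_kW_k/d$. Hence

$$V=a_\beta^2+d^{-2}\sum_k\chi_k^2.$$

Spread total weight $a_\beta$ evenly over the second group, and total weight $\chi_k/d$ evenly over the assets with price $W_k$. This portfolio $v$ has no tracking error and no noise, and

$$p\|v\|^2=\varphi^{-1}\Big(a_\beta^2+d^{-1}\sum_k\chi_k^2\Big).$$

Give $\zeta$ the prior $N(0,I_d)$, and let $\mu=E\chi_k^2\le\frac58$. By Chebyshev's inequality, the event

$$\mathcal E=\Big\{\Big|d^{-1}\sum_k\chi_k^2-\mu\Big|\le d^{-1/4},\ \ \|\zeta\|\le d\Big\}$$

has probability at least $\frac78$ for large $d$. On $\mathcal E$, again for large $d$, we have $p\|v\|^2\le16$, and each asset has variance at most $2$. So $v$ is a perfect hedge and the model lies in $\mathcal P(0)$. Also on $\mathcal E$,
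$$|V-a_\beta^2-\mu/d|\le d^{-5/4}.$$

Take $\beta_0=\frac12$ and $\beta_1=\frac12+\varepsilon/d$, for a small absolute constant $\varepsilon$. Then $a_{\beta_1}^2-a_{\beta_0}^2\ge\varepsilon/(2d)$.

*Divergence of the mixtures.* After the rotation in (A.5), the data consist of independent $f_j\sim N(0,1)$ and $z_j\sim N(0,I_d)$, together with

$$\tilde y_j=\beta f_j+z_j'\zeta/d+\sqrt{\tau_j}\,e_j,\qquad j\le n,$$

where the $e_j$ are independent standard normals. Let $\mathbf Z$ have rows $z_j'$. Integrating out $\zeta$, the law of $\tilde y$ given $(f,\mathbf Z)$ is $N(\beta f,Q)$, with $Q=\mathrm{diag}(\tau_j)+\mathbf Z\mathbf Z'/d^2$. The divergence between the two mixtures is therefore

$$\frac{\varepsilon^2}{2d^2}\,E[f'Q^{-1}f].$$

The ridge regression identity states that

$$f'Q^{-1}f=\min_{\theta\in\mathbb R^d}\Big\{\|\theta\|^2+\sum_j\frac{(f_j-z_j'\theta/d)^2}{\tau_j}\Big\}.$$

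Let $m=\lfloor d/2\rfloor-1$, and take for $\theta$ the shortest solution of the equations $z_j'\theta/d=f_j$, $j\le m$. The formula for the mean of an inverse Wishart matrix gives

$$E\|\theta\|^2=\frac{d^2m}{d-m-1}\le d^2.$$

The first $m$ residuals vanish. For $j>m$, the pair $(f_j,z_j)$ is independent of $\theta$, so the residual has second moment at most $2$. Since $n\le d^3$,

$$E[f'Q^{-1}f]\le d^2+\sum_{j>m}\frac{9n}{2j^2}\le d^2+\frac{9n}{2m}=O(d^2).$$

For a small absolute $\varepsilon$, the divergence is thus at most $\frac12$.

*Conclusion.* Given $\tilde V$, test $\beta_0$ against $\beta_1$ by choosing the nearer of the two values $a_\beta^2+\mu/d$. By Pinsker's inequality, the two error probabilities under the mixtures sum to at least $\frac12$. After intersecting with $\mathcal E$, they still sum to at least $\frac14$.

On $\mathcal E$, a testing error implies
$$|\tilde V-V|\ge\frac{\varepsilon}{4d}-d^{-5/4}\ge\frac{\varepsilon}{8d}$$
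for large $d$. So some model in $\mathcal P(0)$ has $E(\tilde V-V)^2\ge\varepsilon^2/(512d^2)$, which is of order $n^{-2/3}$. ∎

### A.7 Proof of Theorem 4.1

Put $q=\min(n,p)$, so that $\rho\asymp(nq)^{-1/4}$.

**Part (a).** If $q$ is below a threshold depending on $\alpha$, $\Lambda$ and $R$, Theorem 3.1 and Markov's inequality suffice. So assume that $q$ is large.

Let $A=(b,c)$ and $r=K+K'$. In normalized units, $A'A\succeq I/\Lambda$, $\|A\|\le C$, and $D,D_\eta\preceq(\Lambda/p)I$. Fix a large integer $J$. Constants $C_\alpha$ may depend on $J$, while constants $C$ do not.

*Step 1: a subspace containing a good hedge.* Form $J$ successive pre-averaged returns with window $2\lceil\sqrt n\rceil$. They use the observations up to $m=2J\lceil\sqrt n\rceil\le n/2$. Let the orthonormal columns $U_1,\dots,U_r$ of $U$ be leading eigenvectors of their sample second moment matrix $\hat A$.

By (A.1), the associated matrix $\bar A$ lies between constant multiples of $S+\Omega$. Its $r$-th eigenvalue is therefore at least $1/C$. By Weyl's inequality,
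$$U'\bar AU\succeq\big(1/C-2\|\hat A-\bar A\|_F\big)I.$$
On the other hand, $U'\bar AU\preceq C(U'AA'U+I/p)$. By (A.2), and since $p$ is large,

$$U'AA'U\succeq I/C \tag{A.6}$$

on an $\mathcal F_m$-measurable event of probability at least $1-C/J$. We work on this event.

Define
$$v^*=U(A'U)^{-1}\binom{b'w}{0}.$$
Then $\|v^*\|\le C$, $b'v^*=b'w$ and $c'v^*=0$. Consequently

$$\|w-v^*\|_S^2+\|v^*\|_\Omega^2\le C/p. \tag{A.7}$$

*Step 2: fitting the hedge.* After time $m$, take $J'=J\lceil\sqrt{n/q}\rceil$ successive blocks of length $h'=2\lfloor n/(4J')\rfloor$. For large $q$ we have $h'\ge2$ and $n/h'^2\le64J^2/q\le1$. Let $y_k$ be the pre-averaged return of block $k$, and $z_k$ its last one-step return. Let $\hat v$ minimize

$$\Phi(v)=\frac1{J'}\sum_k\big\{(y_k'(w-v))^2+(z_k'v)^2\big\}$$

over the span of $U$.

By (A.1), (A.2) and (A.6), the quadratic part of $\Phi$ is at least $\|v\|^2/C$ on this span, except with probability $C/J$. In that case, by the triangle inequality,
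$$\|\hat v-v^*\|^2\le C\{\Phi(\hat v)+\Phi(v^*)\}\le C\Phi(v^*).$$
By (A.1) and (A.7), $E[\Phi(v^*)\mid\mathcal F_m]\le C_\alpha/q$.

Choose $J$ large and apply Markov's inequality. With probability at least $1-\alpha/2$, both (A.6) holds and

$$\hat v=v^*+q^{-1/2}\sum_{j\le r}\beta_jU_j,\qquad|\beta_j|\le C_\alpha. \tag{A.8}$$

*Step 3: two bandwidths.* For an integer $1\le h\le n$, use the weights
$$\omega_i=\min\{1,\ (i-m-2h)_+/h,\ (n-2h+1-i)_+/h\}.$$
Write $RK^h$ for the resulting matrix, and $E^h=RK^h-ICV$.

These weights differ from one at no more than $m+6h$ indices, and $(m/n)^2\le C_\alpha/n$. Lemma 3.1 with one bandwidth therefore gives, for bounded $\mathcal F_m$-measurable $a,\tilde a$,

$$E[(a'E^h\tilde a)^2\mid\mathcal F_m]\le C_\alpha\frac hn\,|a|^2_{n/h^2}\,|\tilde a|^2_{n/h^2}. \tag{A.9}$$

Take $h_+=\lfloor\sqrt{nq}\rfloor$ and $h_-=\lfloor\sqrt{n/q}\rfloor$, so that $n/h_+^2\le4/q$ and $n/h_-^2\le4q$. Define

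$$\tilde V=w'RK^{h_+}w+\hat v'(RK^{h_-}-RK^{h_+})\hat v.$$

Then

$$\tilde V-V=(w-\hat v)'E^{h_+}(w+\hat v)+\hat v'E^{h_-}\hat v.$$

Substitute (A.8) and expand. This produces a bounded number of bilinear forms in $\mathcal F_m$-measurable vectors, with coefficients at most $C_\alpha$. So (A.9) applies to each form, although $\hat v$ itself depends on later data.

- By (A.7), the vectors $\sqrt q\,(w-v^*)$, $w+v^*$ and $U_j$ have $|\cdot|_{4/q}\le C$. The first term is thus of order $q^{-1/2}\sqrt{h_+/n}\le(nq)^{-1/4}$.
- By (A.7) again, the vectors $v^*$ and $q^{-1/2}U_j$ have $|\cdot|_{4q}\le C$. The second term is thus of order $\sqrt{h_-/n}\le(nq)^{-1/4}$.

Chebyshev's inequality for each form, with total failure probability $\alpha/2$, proves (a).

**Parts (b) and (c).** Compare $\lambda=1$ with $\lambda=1-\varepsilon$, where $\varepsilon\le\frac12$. The targets differ by $\varepsilon\|b'w\|^2\ge\varepsilon/\Lambda$.

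In (A.5), the covariance under $\lambda=1$ is $Q_j=bb'+I+\tau_j(cc'+I)$. Since $Q_j\succeq bb'+\tau_jI$ and $\|b\|^2\le\Lambda p$, the eigenvalues of $b'Q_j^{-1}b$ are at most $\min(1,\Lambda p/\tau_j)$. By fact 2 of Appendix A.5, the divergence is at most

$$\frac{K\varepsilon^2}2\sum_{j\le n}\min(1,\Lambda p/\tau_j)^2\le C\varepsilon^2\min(n,\sqrt{np})=C\varepsilon^2\sqrt{nq}.$$

Taking $\varepsilon=(nq)^{-1/4}/C$ and applying fact 3 proves (b).

If $cc'\succeq bb'$, then $Q_j\succeq(1+\tau_j)bb'$, so these eigenvalues are at most $1/(1+\tau_j)$. The divergence is then at most $C\varepsilon^2\sqrt n$. Taking $\varepsilon=n^{-1/4}/C$ proves (c). ∎
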